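# Order of Convergence of Constrained Max-value Entropy Search with Exact Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained max-value entropy search via information lower bound (CMES-IBO) has no step size, trust region or confidence parameter, and no convergence guarantee has been published for it. We analyze it with exact evaluations and exact posterior samples. The objective and constraints are independent draws on $[0,1]^d$ from Gaussian processes with a known, common, smooth kernel, such as the RBF kernel or a Matérn kernel with $\nu>2$. For any number of constraints and any fixed number of Monte Carlo samples, the method almost surely learns whether the problem is feasible. If it is, the utility gap of the best exactly feasible evaluation is eventually below $\exp(-q^T)$ after $T$ rounds, for an explicit $q>1$. When $d$ black-box constraints are active at the optimum, the order is at least that of the $d$-dimensional secant method, and no algorithm can exceed the order of the $(d-1)$-dimensional one. At such optima, CMES-IBO asymptotically needs at most $1+1/d$ times as many evaluations as any other algorithm.

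## 1 Introduction

Constrained Bayesian optimization (BO) searches for the best feasible design when the objective and constraints come from an expensive black box. It is usually regarded as a tool for finding the right region. High accuracy is left to a local solver, particularly when the optimum lies on the boundary of the unknown feasible set.

Max-value entropy search (MES; Wang and Jegelka, 2017) selects queries that are informative about the optimal value. Takeno et al. (2022) extended it to constrained, possibly infeasible problems through a lower bound on the mutual information, which gives CMES-IBO. They also found gaps in the original analysis of MES and left convergence as an open problem. A regret bound has since been proved for the unconstrained method with one Monte Carlo (MC) sample (Takeno et al., 2024). It covers neither constraints nor the several samples used in practice.

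In this paper, we settle the convergence of CMES-IBO for exact evaluations and smooth priors. The method finds the global optimum and then converges superlinearly, without switching to a local solver. Let $\tau_d>1$ be the root of

$$\tau^{d+1}=\tau^d+1,$$

so that $\tau_0=2$, $\tau_1\approx1.618$ and $\tau_2\approx1.466$. For $d\ge1$, this is the classical order of the secant method for $d$ equations in $d$ unknowns.

Our contributions, all under Assumption 2.1, are the following:

1. We prove that CMES-IBO almost surely decides feasibility in the limit. On feasible problems it converges with an explicit order $q_*>1$. The order depends only on the dimension, the smoothness and the number of constraints active at the optimum.
2. When $d$ black-box constraints are active, we show that $q_*\ge\tau_d$ and that no algorithm has order above $\tau_{d-1}$. This determines the optimal number of evaluations, including its leading constant, up to a factor $1+1/d$.
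3. We show that the same upper bound holds for the original MES, for constrained Thompson sampling and, per round, for parallel CMES-IBO.

The results are asymptotic. We do not bound the random time at which the final rate begins.

## 2 Preliminary

Let $\mathcal X=[0,1]^d$ and $C\ge0$. The objective $f=g_0$ and the constraints $g_1,\dots,g_C$ are independent Gaussian processes (GPs) with known constant means and a known common kernel $k$. Thresholds are absorbed into the means, so $x$ is feasible when $g_c(x)\ge0$ for $c=1,\dots,C$. An evaluation at $x$ returns $h(x)=(g_0(x),\dots,g_C(x))$ without noise. Following Takeno et al. (2022), $f_*$ is the maximum of $f$ over the feasible set, or $-\infty$ if that set is empty.

**Assumption 2.1.** On a closed cube containing $\mathcal X$ in its interior:

- (i) the sample paths almost surely belong to the Hölder class $C^s$ for a non-integer $s>2$;
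- (ii) $k(x,x')-c_0\exp(-|x-x'|^2/2l^2)$ is positive semidefinite for some $c_0,l>0$.

The RBF kernel satisfies this for every $s$. A Matérn kernel with $\nu>2$ satisfies it for $2<s<\nu$, where (ii) follows by comparing spectral densities. Adding a linear kernel preserves both conditions.

Let $\mathcal F_t$ contain all evaluations and random draws made before round $t$. Let $\mathcal G_t$ also contain the draws of round $t$, which are conditionally independent of $h$ given $\mathcal F_t$. The query $x_t$ is $\mathcal G_t$-measurable. The posterior of $h$ is the same given either $\sigma$-field. We denote it by $\Pr_t$, its mean by $\mu_t$, and the common standard deviation of its components by $\sigma_t$.

Let $\hat f_t$ be the best objective value among feasible points evaluated before round $t$, or $-\infty$ if there is none. On a feasible problem, the *utility gap* after $T$ rounds is

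$$\mathrm{UG}_T=f_*-\hat f_{T+1}.$$

No constraint violation is tolerated in this definition.

We list the box constraints $x_i\ge0$ and $1-x_i\ge0$ as $g_{C+1},\dots,g_{C+2d}$. By Lemma 4.1, a feasible problem almost surely has a unique maximizer $x_*$, and its active set $I=\{c\ge1:g_c(x_*)=0\}$ has size $m\le d$. Put $n=d-m$. We call $x_*$ a *vertex optimum* if $d$ of the black-box constraints $g_1,\dots,g_C$ are active. This has positive probability whenever $C\ge d$ (Appendix B).

## 3 Max-value Entropy Search with Exact Evaluations

### 3.1 Acquisition Function

Fix an integer $K\ge1$. In round $t$, draw $K$ independent paths from $\Pr_t$, and let $b_{t,1},\dots,b_{t,K}\in[-\infty,\infty)$ be their optimal values. Define

$$Z_t(x,b)=\Pr\nolimits_t\big(f(x)>b,\ g_1(x)>0,\dots,g_C(x)>0\big),\qquad \alpha_t(x)=\frac1K\sum_{i=1}^K\psi\big(Z_t(x,b_{t,i})\big).$$

CMES-IBO uses $\psi(z)=-\log(1-z)$. We allow any continuous, strictly increasing $\psi$ on $[0,1)$ with $\psi(0)=0$.

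We do not require global maximization of $\alpha_t$. If the first sampled problem is feasible, with maximizer $\tilde x_t$, we only ask that

$$\alpha_t(x_t)\ge\alpha_t(\tilde x_t).\tag{1}$$

Otherwise $x_t$ is arbitrary. Any maximizer of $\alpha_t$ satisfies (1).

### 3.2 Special Cases and Parallelization

The original MES is the case $C=0$ with

$$\psi(1-\Phi(y))=\frac{y\,\phi(y)}{2\Phi(y)}-\log\Phi(y),$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. The right side decreases strictly to zero in $y$. Taking $K=1$ and $x_t=\tilde x_t$ gives constrained Thompson sampling.

We also allow a finite initial design and finitely many additional $\mathcal G_t$-measurable evaluations in round $t$. This covers parallel CMES-IBO, which selects the first point of each batch by $\alpha_t$.

## 4 Analysis

### 4.1 Order of Convergence

Put $\bar s=s$ if $n=0$, and $\bar s=s/2$ otherwise. Give each pair of multi-indices $(\kappa,\kappa')\in\mathbb N_0^m\times\mathbb N_0^n$ the weight $\min\{|\kappa|+|\kappa'|/2,\ \bar s\}$. List the weights, with multiplicity, as $0=w_0\le w_1\le\cdots$. All but finitely many equal $\bar s>1$, so there is a unique $q_*>1$ with

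$$\sum_{j\ge1}(w_j-w_{j-1})\,q_*^{-j}=1.\tag{2}$$

**Theorem 4.1.** *Under Assumption 2.1, consider any rule of Section 3. Almost surely:*

*(a) $\Pr_t(f_*>-\infty)$ tends to $1$ if the problem is feasible and to $0$ otherwise.*

*(b) If the problem is feasible, then for every $q\in(1,q_*)$,*

$$\mathrm{UG}_T\le\exp(-q^T)\quad\text{for all sufficiently large }T.$$

The proof is in Appendix E. The order $q_*$ involves neither $K$ nor the number of inactive constraints.

If $n=0$, then $w_1=\dots=w_d=1$ and $w_{d+1}=2$, so $q_*\ge\tau_d$. If $n\ge1$, exactly $M=d+1+n(n+1)/2$ weights are at most $1$. Keeping the first $M$ terms of (2) gives

$$q_*\ge\big(\min\{s,3\}/2\big)^{1/M}.$$

Active constraints therefore improve the guarantee, since curvature has to be learned only in the $n$ free directions.

### 4.2 Bound for Arbitrary Algorithms

**Theorem 4.2.** *Under Assumption 2.1, consider any adaptive, possibly randomized algorithm, with $T$ counting its exact evaluations. Almost surely, if $x_*$ is a vertex optimum, there is a finite random $A$ such that*

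$$\mathrm{UG}_T\ge\exp\big(-A\,\tau_{d-1}^{\,T}\big)\quad\text{for all }T\ge1.$$

The proof is in Appendix F. It shows more generally that no algorithm approaches a nondegenerate solution of $d$ such Gaussian equations with order above $\tau_{d-1}$.

**Corollary 4.3.** *Under Assumption 2.1, let $N(\varepsilon)$ be the number of evaluations that sequential CMES-IBO needs to reach a utility gap of at most $\varepsilon$. Let $N'(\varepsilon)$ be the same number for any other algorithm. Almost surely, if $x_*$ is a vertex optimum,*

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log\log(1/\varepsilon)}\le\frac1{\log\tau_d},\qquad \liminf_{\varepsilon\to0}\frac{N'(\varepsilon)}{\log\log(1/\varepsilon)}\ge\frac1{\log\tau_{d-1}},\qquad \limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{N'(\varepsilon)}\le1+\frac1d.$$

*Proof.* The first two bounds follow from Theorems 4.1 and 4.2. Since $\tau_{d-1}>\tau_d$,

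$$\tau_{d-1}^{-d}=1-\tau_{d-1}^{-1}>1-\tau_d^{-1}=\tau_d^{-(d+1)}.$$

Taking logarithms gives the third. ∎

Both leading constants are asymptotic to $d/\log d$ as $d\to\infty$. For $d=1$ and the RBF kernel, $s$ can be arbitrarily large and $q_*\uparrow2$. At a vertex optimum, CMES-IBO then has exactly the optimal order: $(\log(1/\mathrm{UG}_T))^{1/T}\to2$.

### 4.3 Main Lemmas

For a feasible problem with a unique maximizer, define

$$V(x)=\max\{0,-g_1(x),\dots,-g_C(x)\},\qquad \Delta(x)=|x-x_*|^2+\sum_{c\in I}|g_c(x)|.$$

For a set $J$ of at most $d$ constraint indices, define

$$W_J(x)=\nabla f(x)\wedge\bigwedge_{c\in J}\nabla g_c(x),\qquad R_J(x)=\sum_{c\in J}g_c(x)^2+|W_J(x)|^4.$$

Here $|W_J|^2$ is the Gram determinant of the gradients. Thus $R_J(x)$ is a polynomial of degree at most $4(d+1)$ in $(h(x),\nabla h(x))$.

For $\Gamma\ge1$, let $\mathcal R_\Gamma$ be the set of feasible $h$ with a unique maximizer and $|I|\le d$ such that, for all $x\in\mathcal X$,

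$$f(x)-\Gamma V(x)\le f_*-\Delta(x)/\Gamma,\qquad R_I(x)\le\Gamma\Delta(x)^2.\tag{3}$$

These sets increase with $\Gamma$. All three lemmas below use Assumption 2.1.

**Lemma 4.1.** *Almost surely, if the problem is feasible:*

*(a) the active gradients at $x_*$ are linearly independent;*

*(b) $h\in\mathcal R_\Gamma$ for some $\Gamma$;*

*(c) $\Delta^2\le A R_I$ near $x_*$ for some finite $A$.*

The next lemma says that the selection bias at a sampled optimum is a bounded number of posterior standard deviations, however many points have been evaluated.

**Lemma 4.2.** *For all $\Gamma\ge1$ and $\eta>0$, there is $\beta$ such that, for every finite data set,*

$$\Pr\nolimits_t\big(h\in\mathcal R_\Gamma,\ |h(x_*)-\mu_t(x_*)|_\infty>\beta\sigma_t(x_*)\big)\le\eta.$$

Consequently, the query usually has a fixed positive probability of being feasible and beating the smallest sampled optimum. That sampled value may be below the true $f_*$, so optimism alone does not control most rounds. We instead use the anti-concentration of $R_I(x_t)$ to show that $\Delta(x_t)=O(\sigma_t(x_t)\log t)$ in all but a small fraction of rounds. The last lemma converts this into an order of convergence.

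**Lemma 4.3.** *Fix a $C^s$ path $h$ satisfying the conclusions of Lemma 4.1, and fix $q\in(1,q_*)$. There is $A_0$ with the following property. Let $\lambda\ge2$ and $N>\lambda^{A_0}$. Suppose that $y_1,\dots,y_N\in\mathcal X$ satisfy*

$$\Delta(y_i)\le\lambda\,\sigma(y_i\mid y_1,\dots,y_{i-1})\quad\text{for all }i,$$

*where $\sigma$ is the conditional standard deviation under $k$. Then*

$$\min_i\Delta(y_i)\le\exp\big(-q^{N-\lambda^{A_0}}/N\big).$$

The lemmas are proved in Appendices B, C and D.

## 5 Related Work

Among max-value methods, Takeno et al. (2024) bound the Bayesian cumulative regret of one-sample, unconstrained MES with noisy observations. Takeno (2026) reports experiments in which MES with several sample sizes often stays near a local optimum. This is compatible with Theorem 4.1, which permits a long initial phase. Our use of the probability integral transform of the sampled max-value follows the variance analysis of Takeno et al. (2022).

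For exact evaluations without constraints, worst-case rates over Matérn reproducing kernel Hilbert space (RKHS) balls are polynomial. See Bull (2011) for expected improvement and Wang et al. (2026) for Thompson sampling. For GP sample paths, de Freitas et al. (2012) use quadratic growth at the maximum to obtain the rate $\exp(-cT/(\log T)^{d/4})$ with a branch-and-bound algorithm. This is the closest earlier BO result. Kawaguchi et al. (2015) and Tran-The et al. (2021) give related rates for partitioning algorithms.

With black-box constraints, Wang et al. (2025) prove polynomial rates for constrained expected improvement, including for GP sample paths. Constrained Thompson sampling underlies the method of Eriksson and Poloczek (2021). We know of no earlier superlinear rate for these constrained methods or for MES.

The multivariate secant method (Wolfe, 1959) has order $\tau_d$ when it starts near a solution and its iterates remain in general position (Ortega and Rheinboldt, 1970, Chapter 11). Theorem 4.1 needs neither condition. Brent (1973) compares the efficiency of derivative-free methods for systems. Brent, Winograd and Wolfe (1973) show that order $2$ cannot be exceeded for one equation. Theorem 4.2 is an almost-sure multivariate counterpart of that result. It extends the classical perturbation by a product of linear factors, with each factor now vanishing at $d$ queries.

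Lastly, writing a product of conditional variances as a determinant is standard in the analysis of GP bandits and greedy approximation (Srinivas et al., 2010; DeVore et al., 2013). Lemma 4.1 is a Gaussian version of the generic optimality conditions of Spingarn and Rockafellar (1979).

## 6 Conclusion

With exact evaluations and a correctly specified smooth prior, CMES-IBO converges globally and superlinearly for every fixed number of MC samples. At vertex optima, it is asymptotically within a factor $1+1/d$ of every algorithm. We have not shown that $q_*$ is nearly optimal at other optima. Noise, estimated hyperparameters, approximate posterior samples and the exact-expectation limit $K=\infty$ are outside our analysis.

## Appendix A: Standard Tools

Throughout, $A$ denotes a finite constant that may change from line to line. It never depends on the round, but in pathwise arguments it may depend on the realization.

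**Functions in the RKHS.** Put $\gamma(x)=\exp(-|x|^2/2l^2)$. Assumption 2.1(ii) and the expansion

$$e^{-|x-x'|^2/2l^2}=\sum_\kappa\frac{x^\kappa\gamma(x)\,x'^\kappa\gamma(x')}{l^{2|\kappa|}\kappa!}$$

show that $x^\kappa\gamma$ belongs to the RKHS of $k$, with

$$\|x^\kappa\gamma\|_k\le c_0^{-1/2}\,l^{|\kappa|}\sqrt{\kappa!}.\tag{4}$$

By polynomial interpolation, $(h(x),\nabla h(x))$ is therefore nondegenerate under the prior, and $\sigma_t(x)>0$ at every unevaluated point.

We also use the following published results.

- **Gaussian measures** (Bogachev, 1998). An almost surely finite measurable seminorm has all moments (Fernique). Translation by an RKHS element preserves null sets (Cameron–Martin). The support of a Gaussian measure on a separable Banach space is its mean plus the closure of its RKHS.
- **Bulinskaya's lemma** (Azaïs and Wschebor, 2009, Proposition 6.11). A $C^1$ random field from an open subset of $\mathbb R^p$ to $\mathbb R^{p+1}$, whose one-point densities are locally uniformly bounded, almost surely has no zero.
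- **Carbery–Wright inequality** (2001, Theorem 8). If $P$ is a polynomial of degree at most $D$ in a Gaussian vector and $\mathbb E|P|>0$, then $\Pr(|P|\le\epsilon\,\mathbb E|P|)\le c_1D\epsilon^{1/D}$ for an absolute constant $c_1$.
- **Alexandrov's theorem.** A finite convex function on $\mathbb R^p$ has a second-order Taylor expansion at almost every point.

## Appendix B: Proof of Lemma 4.1

**Uniqueness and quadratic growth.** The map $\Psi(x)=\gamma(x)(1,x)\in\mathbb R^{d+1}$ is bi-Lipschitz on $\mathcal X$. Fix a feasible $h$, put $f_\theta=f+\langle\theta,\Psi\rangle$, and let $\Theta(\theta)$ be the maximum of $f_\theta$ over the feasible set.

The function $\Theta$ is convex and Lipschitz. By Alexandrov's theorem, for almost every $\theta$ there is $A$ such that

$$\Theta(\theta+\omega)\le\Theta(\theta)+\langle\nabla\Theta(\theta),\omega\rangle+A|\omega|^2\quad\text{for all }\omega.$$

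If $x_\theta$ is a maximizer, then $\Psi(x_\theta)$ is a subgradient and so equals $\nabla\Theta(\theta)$. For feasible $x$, use $f_{\theta+\omega}(x)\le\Theta(\theta+\omega)$ with $\omega=(\Psi(x)-\Psi(x_\theta))/2A$. This gives

$$f_\theta(x)\le\Theta(\theta)-|\Psi(x)-\Psi(x_\theta)|^2/4A.$$

By Fubini's theorem, some fixed $\theta$ has this property for almost every feasible $h$. The components of $\Psi$ lie in the RKHS, so the Cameron–Martin theorem transfers the property to $\theta=0$. Thus, almost surely, $x_*$ is unique and

$$f(x)\le f_*-|x-x_*|^2/A\quad\text{for all feasible }x.\tag{5}$$

**Independent gradients and positive multipliers.** We claim that, almost surely, any $|I|$ of the $|I|+1$ vectors $\nabla g_c(x_*)$, $c\in\{0\}\cup I$, are linearly independent.

Fix a possible active set $I$, with $m_1$ black-box and $m_2$ box constraints. Fix $J\subset\{0\}\cup I$ of size $|I|$, with $j_1$ random functions and $j_2$ box constraints. Active box gradients are independent, so any linear dependence involves a random gradient. Normalize its coefficient to $1$.

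Consider the system formed by the $m_1$ equations $g_c(x)=0$ and the $d-j_2$ coordinates of the dependence that the box gradients in $J$ do not affect. Its unknowns are a point on a face of dimension $d-m_2$ and $j_1-1$ coefficients. Since $m_1+m_2=j_1+j_2$, there is one more equation than unknown.

The left sides form a $C^1$ Gaussian field. At each parameter value, this field is a surjective linear image of $(h(x),\nabla h(x))$ and is thus nondegenerate. Bulinskaya's lemma rules out a solution. A union over the finitely many index choices proves the claim.

This gives (a) and $|I|\le d$. The Karush–Kuhn–Tucker conditions now give $\lambda_c\ge0$ such that $\mathcal L=f+\sum_{c\in I}\lambda_cg_c$ has $\nabla\mathcal L(x_*)=0$. The claim also forces every $\lambda_c>0$.

**Proof of (b).** Let $\mathcal T$ be the orthogonal complement of the active gradients at $x_*$. Near $x_*$, use the $C^s$ coordinates

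$$u=(g_c(x))_{c\in I},\qquad v=\text{the projection of }x-x_*\text{ onto }\mathcal T.\tag{6}$$

The point with coordinates $(0,v)$ is feasible, so its objective value is at most $f_*-|v|^2/A$ by (5). In a small neighborhood, $\partial f/\partial u_c\in[-2\lambda_c,-\lambda_c/2]$. For $x\in\mathcal X$, a negative $u_c$ satisfies $|u_c|\le V(x)$. Hence, for $\Gamma\ge3\sum_c\lambda_c$,

$$f(x)-\Gamma V(x)\le f_*-|v|^2/A-\tfrac12\sum_{c\in I}\lambda_c|u_c|.$$

Since $\Delta\le A(|u|+|v|^2)$ there, the first inequality of (3) holds on an open neighborhood $O$ of $x_*$ for large $\Gamma$.

The compact sets $\{x\in\mathcal X\setminus O:f(x)-\Gamma V(x)\ge f_*-1/\Gamma\}$ decrease with $\Gamma$ and have empty intersection. One of them is therefore empty. As $\Delta$ is bounded, enlarging $\Gamma$ extends the inequality to $\mathcal X$.

The second inequality of (3) holds because $W_I$ is Lipschitz and $W_I(x_*)=0$.

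**Proof of (c).** We have $\mathcal L=f$ on $\{u=0\}$. Thus (5) gives $v^\top\nabla^2\mathcal L(x_*)v<0$ for nonzero $v\in\mathcal T$. Also $W_I=\nabla\mathcal L\wedge\bigwedge_{c\in I}\nabla g_c$, so

$$DW_I(x_*)v=\big(\nabla^2\mathcal L(x_*)v\big)\wedge\bigwedge_{c\in I}\nabla g_c(x_*)\ne0.$$

The derivative of $x\mapsto(u,W_I)$ at $x_*$ is therefore injective. Near $x_*$, this gives $|x-x_*|\le A(|u|+|W_I|)$, and so $\Delta\le A(|u|+|W_I|^2)\le A\sqrt{R_I}$. ∎

**Vertex optima have positive probability.** Let $C\ge d$. Take $f=-\sum_ix_i$, $g_c=x_c-\frac12$ for $c\le d$, and $g_c=1$ for $d<c\le C$. Every sufficiently small $C^1$ perturbation has its maximizers near the center of the cube. There the first-order conditions force $g_1,\dots,g_d$ all to be active. Polynomial multiples of $\gamma$ are dense in $C^1(\mathcal X)$, so these perturbations have positive prior probability.

## Appendix C: Proof of Lemma 4.2

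Write $e=h-\mu_t$, with components $e_c$, and write $\sigma=\sigma_t$.

**A band with a quadratic allowance.** We first show that, for all $\theta,\delta>0$, there is $B$ such that, for every data set and every $a\in\mathcal X$,

$$\Pr\nolimits_t\big(|e(x)|_\infty\le B\sigma(x)+\theta|x-a|^2\ \text{ for all }x\in\mathcal X\big)\ge1-\delta.\tag{7}$$

Put $s_0=\min\{s,5/2\}$. Scale the $C^{s_0}$ norm so that the quadratic Taylor polynomial $T_ye_c$ at $y$ satisfies

$$|e_c(x)-T_ye_c(x)|\le\|e_c\|\,|x-y|^{s_0}.$$

For a fixed design, the centered prior process is the sum of the posterior residual and an independent centered process. Jensen's inequality and Fernique's theorem give $\mathbb E_t\|e_c\|^2\le H^2$, with $H$ independent of the data. The standard deviation of $T_ye_c(x)$ is consequently at most $\sigma(x)+H|x-y|^{s_0}$.

The coefficients of $T_ye_c$ are linear in a standard Gaussian vector of dimension at most $\binom{d+2}{2}$. Let $\chi_{y,c}$ be the length of that vector. By Cauchy–Schwarz, for all $x$,

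$$|e_c(x)|\le\chi_{y,c}\,\sigma(x)+\big(H\chi_{y,c}+\|e_c\|\big)|x-y|^{s_0}.$$

Let $y$ range over $a$ and a $\rho$-net of $\mathcal X$ with $O(\rho^{-d})$ points. For small $\rho$, with probability at least $1-\delta$, all the $\chi_{y,c}$ and $\|e_c\|$ are at most $B=O(\sqrt{\log(1/\rho)})$. Choosing the nearest $y$ gives

$$|e_c(x)|\le B\sigma(x)+B(H+1)\rho^{s_0-2}|x-a|^2.$$

Since $B\rho^{s_0-2}\to0$ as $\rho\to0$, this proves (7).

**Two independent draws.** Take $\theta=1/(2\Gamma(1+\Gamma))$ and $\delta=\eta^2/2$. Let $h,h'$ be independent posterior draws with residuals $e,e'$. When both belong to $\mathcal R_\Gamma$, denote their maximizers by $x,x'$. Put $r=|x-x'|$ and $\bar\sigma=\max\{\sigma(x),\sigma(x')\}$.

By independence, we may apply (7) to $e$ with $a=x'$ and to $e'$ with $a=x$. Both bands hold outside an event of probability at most $\eta^2$.

Add the first inequality of (3) for $h$ at $x'$ to the same inequality for $h'$ at $x$. When both bands hold, we obtain

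$$\frac{2r^2}{\Gamma}\le(1+\Gamma)\big(|e(x)-e'(x)|_\infty+|e(x')-e'(x')|_\infty\big)\le(1+\Gamma)(4B\bar\sigma+2\theta r^2).$$

Hence $\theta r^2\le2B\bar\sigma$. The draw whose maximizer attains $\bar\sigma$ then has residual at most $3B\bar\sigma$ at that maximizer.

With $\beta=3B$, the probability that both draws belong to the event in the lemma is thus at most $\eta^2$. Taking square roots finishes the proof. ∎

## Appendix D: Proof of Lemma 4.3

Let $\xi$ be an auxiliary centered GP with kernel $k$, viewed as a $C^s$ map from the domain into the Hilbert space $L^2$. Expand it in the coordinates (6), which are now fixed.

Near $x_*$, we have $|u|\le\Delta$ and $|v|\le\Delta^{1/2}$. The monomial $u^\kappa v^{\kappa'}$ is therefore at most $\Delta^{|\kappa|+|\kappa'|/2}$ in absolute value, and the Taylor remainder is $O(\Delta^{\bar s})$. Let $\Lambda$ be the number of weights below $\bar s$. There are fixed vectors $\xi_j\in L^2$ such that

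$$\xi(y)=\sum_{j<\Lambda}\pi_j(y)\xi_j+\operatorname{rem}(y),\qquad|\pi_j(y)|\le\Delta(y)^{w_j},\qquad\|\operatorname{rem}(y)\|\le A\Delta(y)^{\bar s}.\tag{8}$$

**A determinant inequality.** Take any $j$ of the points $y_i$ that are sufficiently close to $x_*$. Sort their values of $\Delta$ as $1\ge D_1\ge\dots\ge D_j$. We may assume these are positive, since otherwise the lemma is trivial. Let $\mathcal V$ be the norm of the exterior product of their vectors $\xi(y)$.

The volume $\mathcal V$ is the product of the successive conditional standard deviations, taken in the original order. Omitting conditioning points only increases these deviations. Hence $\mathcal V\ge\lambda^{-j}\prod_iD_i$.

For an upper bound, substitute (8) and expand the exterior product into $(\Lambda+1)^j$ terms. In a nonzero term, each fixed vector of (8) occurs at most once. The resulting bound is largest when the smallest weights are paired with the smallest $D_i$. So, for a constant $A_1\ge e$,

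$$\lambda^{-j}\prod_{i=1}^jD_i\le\mathcal V\le A_1^j\prod_{i=1}^jD_i^{w_{j-i}}.\tag{9}$$

**Discarding distant points.** Since $q<q_*$, we can choose $B\ge1$ with

$$1+1/B\le\sum_{i=1}^\Lambda(w_i-w_{i-1})q^{-i}.$$

Put $D_0=(A_1\lambda)^{-B}$. Enlarge $A_1$ if necessary so that (8) applies whenever $\Delta\le D_0$.

Any two points with $\Delta>D_0$ satisfy $\|\xi(y)-\xi(y')\|\ge D_0/\lambda$, by the hypothesis applied to the later one. As $\xi$ is Lipschitz, there are at most $A(\lambda/D_0)^d$ such points. Discard them, and let $N_1$ points remain. For a suitable $A_0$, we have $N_1-\Lambda\ge N-\lambda^{A_0}$.

**The recursion.** Sort the remaining values as $D_1\ge\dots\ge D_{N_1}$. Put $S_j=\sum_{i\le j}\log(1/D_i)$, with $S_j=0$ for $j\le0$. Then $S_j\ge jB\log(A_1\lambda)$. Applying (9) to the $j$ largest values gives

$$(1+1/B)S_j\ge S_j+j\log(A_1\lambda)\ge\sum_{i=1}^\Lambda(w_i-w_{i-1})S_{j-i}.$$

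For $1\le j\le\Lambda$, we have $S_j\ge1\ge q^{j-\Lambda}$. The choice of $B$ and induction extend $S_j\ge q^{j-\Lambda}$ to all $j\le N_1$. Finally,

$$\log(1/D_{N_1})\ge S_{N_1}/N\ge q^{N-\lambda^{A_0}}/N.\qquad∎$$

## Appendix E: Proof of Theorem 4.1

Fix an integer $\Gamma\ge1$ and a rational $\eta\in(0,1/(4K))$, and take $\beta$ from Lemma 4.2. There are countably many such pairs, so the almost-sure statements below hold for all of them simultaneously. Define the sets of paths

$$U_t=\{f_*>\hat f_t\},\qquad E_t=\mathcal R_\Gamma\cap U_t\cap\{|h(x_*)-\mu_t(x_*)|_\infty\le\beta\sigma_t(x_*)\}.$$

Lemma 4.2 gives

$$\Pr\nolimits_t\big((\mathcal R_\Gamma\cap U_t)\setminus E_t\big)\le\eta.\tag{10}$$

Put $b_t=\min_ib_{t,i}$. If the first sample belongs to $E_t$, then $\tilde x_t$ is unevaluated. Independence of the components gives $Z_t(\tilde x_t,b_{t,1})\ge\Phi(-\beta)^{C+1}$. Since $\alpha_t(x_t)\le\psi(Z_t(x_t,b_t))$, condition (1) yields

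$$Z_t(x_t,b_t)\ge z:=\psi^{-1}\big(\psi(\Phi(-\beta)^{C+1})/K\big)>0.\tag{11}$$

Call round $t$ *successful* if $f(x_t)>b_t$ and $g_c(x_t)>0$ for $c=1,\dots,C$. Given $\mathcal G_t$, this has probability $Z_t(x_t,b_t)$.

### E.1 Consistency

Fix a rational $\epsilon>0$, and let $Y_t=\mathcal R_\Gamma\cap\{f_*>\hat f_t+\epsilon\}$. Suppose that $\Pr_t(Y_t)\ge2\eta$. By (10) and (11), with conditional probability at least $\eta^Kz$, all $K$ samples lie in $Y_t\cap E_t$ and the round is successful.

Such a round either finds the first feasible point or raises $\hat f_t$ by more than $\epsilon$. This can happen only finitely often, because $f$ is bounded. The conditional Borel–Cantelli lemma therefore gives $\Pr_t(Y_t)<2\eta$ eventually, almost surely.

Since $\eta$ is arbitrary, bounded convergence shows that the event $\bigcap_t\{h\in Y_t\}$ has probability zero. Taking all $\Gamma$ and $\epsilon$ and using Lemma 4.1, we obtain $\hat f_t\to f_*$ almost surely.

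In particular, feasibility is $\mathcal F_\infty$-measurable up to a null set. Martingale convergence proves part (a).

On a feasible problem, the best evaluated feasible points converge to $x_*$ by (5). Their observed constraint values converge to those at $x_*$. Hence $x_*$ and $I$ are also $\mathcal F_\infty$-measurable, as is the event $U_\infty=\bigcap_t\{h\in U_t\}$.

Outside $U_\infty$, the gap of a feasible problem is eventually zero. We therefore work on $U_\infty$. Martingale convergence gives the following facts there.

- We have $\Pr_t(U_t)\ge\Pr(U_\infty\mid\mathcal F_t)\to1$.
- The posterior probability of the true active set tends to $1$, and the posterior of the maximizer concentrates at the true $x_*$.
- We have $\Pr_t(\mathcal R_\Gamma)\to\Pr(h\in\mathcal R_\Gamma\mid\mathcal F_\infty)$, and this limit increases to $1$ with $\Gamma$.

For the given realization and $\eta$, choose $\Gamma$ so that the last limit exceeds $1-\eta/4$.

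### E.2 Most Rounds Are Good

Call round $t$ *good* if all $K$ samples lie in $E_t$ and $\Pr_t(f_*\le b_{t,i})\ge\eta$ for every $i$. By the probability integral transform, each sample fails the latter condition with probability at most $\eta$. This remains true when $f_*$ has atoms.

Together with (10), this shows that the conditional probability of a good round is eventually at least $1-3K\eta$. The strong law for bounded martingale differences gives two conclusions:

1. At most $(3K\eta+o(1))T$ of the first $T$ rounds are not good.
2. With $T'=\lfloor(1-4K\eta)T\rfloor$, the interval $(T',T]$ contains at least $zK\eta T-o(T)$ rounds that are both good and successful.

The second conclusion uses (11).

### E.3 Accuracy of a Good Query

We show that, for all good rounds outside a set of density zero,

$$\Delta(x_t)\le A(\log t)\,\sigma_t(x_t).\tag{12}$$

Write $x=x_t$ and $\sigma=\sigma_t(x_t)$. Choose $\beta'>0$ with $\Phi(-\beta')\le\min\{z,\eta/(8(C+1))\}$. Each factor of $Z_t(x,b_t)$ is at least $z$. The posterior mean of $f(x)$ is thus at least $b_t-\beta'\sigma$, and that of each black-box constraint is at least $-\beta'\sigma$.

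Choose $r>0$ such that Lemma 4.1(c) holds for the true $h$ within distance $2r$ of $x_*$. Let $B_t$ be the set of paths $h'\in\mathcal R_\Gamma$ satisfying

$$f_*(h')\le b_t,\qquad I(h')=I,\qquad|x_*(h')-x_*|\le r,\qquad|h'(x)-\mu_t(x)|_\infty\le\beta'\sigma.$$

For all large good $t$,

$$\Pr\nolimits_t(B_t)\ge\eta-\eta/4-\eta/4-o(1)\ge\eta/4.$$

For $h'\in B_t$, the two inequalities of (3) give

$$\Delta(x;h')\le2\Gamma(1+\Gamma)\beta'\sigma,\qquad R_I(x;h')\le A\sigma^2.\tag{13}$$

Hold $x$ and the index set $I$ fixed. Under $\Pr_t$, the variable $R_I(x)$ is a nonnegative Gaussian polynomial of bounded degree. By (13), it is at most $A\sigma^2$ with probability at least $\eta/4$. The Carbery–Wright inequality therefore gives

$$\int R_I(x;h')\,\Pr\nolimits_t(dh')\le A\sigma^2.\tag{14}$$

We next transfer this to the true path. For each fixed $J$ and $t\ge2$, Markov's inequality bounds by $(\log t)^{-2}$ the probability that

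$$R_J(x_t;h)>(\log t)^2\,\mathbb E[R_J(x_t;h)\mid\mathcal G_t].$$

Since $\sum_t1/(t\log^2t)<\infty$, the sum of $1/t$ over these exceptional rounds is almost surely finite. By Kronecker's lemma, they have density zero. There are finitely many $J$, so this also applies to the realized $I$. In the remaining large good rounds, (14) gives $R_I(x;h)\le A(\log t)^2\sigma^2$.

Finally, $B_t$ is nonempty, so (13) gives $|x-x_*|\le r+A\sqrt\sigma$. If $A\sqrt\sigma\le r$, then Lemma 4.1(c) proves (12). Otherwise $\sigma$ is bounded below by a positive constant, and (12) holds because $\Delta$ is bounded.

### E.4 An Exactly Feasible Point

Fix $q\in(1,q_*)$. At least $(1-3K\eta-o(1))T'$ of the first $T'$ queries satisfy (12). Dropping all other evaluations only increases conditional standard deviations. Lemma 4.3 thus applies to these queries with $\lambda=A\log T$. For large $T$, it gives a point $y$ evaluated by round $T'$ with

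$$\Delta(y)\le\epsilon_T:=\exp\big(-q^{(1-4K\eta)T'}\big).$$

This point may be infeasible. By Appendix E.2, however, some round $t\in(T',T]$ is good and successful. Each sample of that round belongs to $\mathcal R_\Gamma$ and agrees with the true $h$ at $y$. Applying (3) to the samples, and then the Lipschitz continuity of the true $h$, gives

$$f(x_t)>b_t\ge f(y)-\Gamma V(y)\ge f_*-A\sqrt{\epsilon_T}.$$

The point $x_t$ is feasible, so $\mathrm{UG}_T\le A\sqrt{\epsilon_T}$. Therefore

$$\liminf_{T\to\infty}\frac1T\log\log\frac1{\mathrm{UG}_T}\ge(1-4K\eta)^2\log q.$$

Letting $\eta\downarrow0$ and $q\uparrow q_*$ proves part (b). ∎

## Appendix F: Proof of Theorem 4.2

Number the evaluations $x_1,x_2,\dots$, one per round. Fix $d$ of the black-box constraints, and let $G:\mathcal X\to\mathbb R^d$ be their vector. There are finitely many such choices. By Lemma 4.1, a vertex optimum is a nondegenerate zero of one of them.

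### F.1 A Perturbation That the Data Cannot Detect

Any $d$ points lie in a hyperplane. Choose measurably an affine function $L_t$, with $|\nabla L_t|=d^{-1/2}$, that vanishes at $x_t,x_{t-1},\dots,x_{t-d+1}$. Nonpositive indices are omitted throughout. Then $L_t$ is $\mathcal G_t$-measurable and $|L_t|\le1$ on $\mathcal X$. Put

$$p_t=\gamma\prod_{j\ge0}L_{t-1-jd}.$$

This function vanishes at $x_1,\dots,x_{t-1}$. For a deterministic $A_2\ge1$, its Lipschitz constant on $\mathcal X$ is at most $A_2t$, and

$$\|p_t\|_k\le N_t:=(A_2t)^t.$$

The norm bound follows from (4), because the product has degree at most $t$ and the absolute values of its coefficients sum to at most $A^t$.

Since $p_t$ vanishes on the design, it belongs to the RKHS of the posterior covariance, with the same norm. Conditionally on $\mathcal G_t$, we can therefore write

$$G=G^0+p_t\zeta,\qquad\zeta\sim\mathcal N\big(0,\|p_t\|_k^{-2}\,\mathrm{Id}_d\big),\tag{15}$$

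with $\zeta$ independent of $G^0$.

### F.2 A Zero Is Unlikely to Lie Near the Next Hyperplane

Call a zero $x\in\mathcal X$ of $G$ *$\Gamma$-regular* if $\|DG(x)^{-1}\|\le\Gamma$ and both $\|DG\|$ and $\|D^2G\|$ are at most $\Gamma$ throughout $\mathcal X$. We claim that, for every $\delta\ge0$,

$$\Pr\big(\text{some }\Gamma\text{-regular zero }x\text{ has }p_t(x)\ne0,\ |L_t(x)|\le\delta|p_t(x)|\ \big|\ \mathcal G_t\big)\le A_\Gamma N_t\delta,\tag{16}$$

where $A_\Gamma$ is deterministic.

Condition also on $G^0$. Write $p=p_t$ and $G_\zeta=G^0+p\zeta$. A point $x$ with $p(x)\ne0$ is a zero of $G_\zeta$ exactly when $\zeta=\zeta(x):=-G^0(x)/p(x)$.

Call such a point *bad* if it is a $\Gamma$-regular zero of $G_{\zeta(x)}$ and $|L_t(x)|\le\delta|p(x)|$. Differentiating $G^0(x)+p(x)\zeta(x)=0$ shows that, at a bad point,

$$|\det D\zeta(x)|\le(\Gamma/|p(x)|)^d.\tag{17}$$

Partition $\mathcal X$ into finitely many cells of diameter at most $\Gamma^{-2}$. Partition $\mathbb R^d$ into cubes of side $r=1/(4\sqrt d\,\Gamma N_t)$. Consider the bad points of one cell whose images lie in one cube, and fix one such point $x'$.

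For any other such point $x$, Taylor's theorem gives

$$\frac{|x-x'|}{2\Gamma}\le|G_{\zeta(x)}(x')|=|p(x')|\,|\zeta(x)-\zeta(x')|\le\sqrt d\,r\,|p(x')|.$$

Thus $|x-x'|\le|p(x')|/(2N_t)$. The Lipschitz bound on $p$ then gives $|p(x)-p(x')|\le|p(x')|/2$.

These bad points consequently lie in the intersection of a ball of radius $2\sqrt d\,\Gamma r|p(x')|$ with the slab $\{|L_t|\le2\delta|p(x')|\}$. Their volume is at most $A_\Gamma r^{d-1}\delta|p(x')|^d$. By (17) and the area formula, their image under $\zeta(\cdot)$ has volume at most $A_\Gamma r^{d-1}\delta$.

The standard deviation in (15) is at least $r$. The suprema of the density of $\zeta$ over the cubes therefore sum to at most $Ar^{-d}$. Summing over cubes and cells bounds the probability by $A_\Gamma\delta/r$, which proves (16).

### F.3 The Recursion

Every nondegenerate zero $x$ of $G$ is $\Gamma$-regular for some integer $\Gamma$. First apply (16) with $\delta=0$. Starting from $p_1=\gamma>0$, induction shows that, almost surely, $L_t(x)\ne0$ for all $t$ and all such $x$. Hence

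$$a_t:=\log(1/|L_t(x)|)\in[0,\infty).$$

Next apply (16) with $\delta=1/(t^2N_t)$ and use the Borel–Cantelli lemma. After enlarging a random constant $A$ to cover finitely many initial rounds, we obtain

$$a_t\le\sum_{j\ge0}a_{t-1-jd}+At\log(t+1)\quad\text{for all }t\ge1.$$

Put $\tau=\tau_{d-1}$. Its defining equation is $\tau^{-1}+\tau^{-d}=1$, which gives $\sum_{j\ge0}\tau^{-1-jd}=1$. Therefore $M_t=\max_{i\le t}a_i\tau^{-i}$, with $M_0=0$, satisfies

$$M_t\le M_{t-1}+At\log(t+1)\,\tau^{-t}.$$

The increments are summable, so $a_t\le A\tau^t$. Since $L_t(x_t)=0$ and $|\nabla L_t|\le1$,

$$|x_t-x|\ge|L_t(x)|\ge\exp(-A\tau^t).$$

Take $x=x_*$. By (5), $\mathrm{UG}_T\ge\min_{t\le T}|x_t-x_*|^2/A$, which proves the theorem. ∎
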